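\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbb I}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\bp}{\hat\beta_{\rm pool}}

\begin{document}
\begin{center}
{\Large A short proof of the minimax rates for transfer learning\\[3pt]
with unaligned ordinal responses}
\par\vspace{0.7em}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this work, we give a short and elementary proof of the estimation bounds of Fu and Yang for high-dimensional transfer learning between cumulative-link models. We bound the curvature of the loss from below by the absolute value of a linear form. This leads to one inequality for the empirical loss whose error term is absorbed by the $\ell_1$ penalty, and the pooling and correction steps both follow from it. The proof needs no peeling, no bounded-differences inequality and no cone argument, and it dispenses with two smallness conditions of the original theorem. The same lemmas give short proofs of the matching lower bounds, the excess-risk bounds and the guarantees for the full-target algorithm.
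\end{abstract}

\section{Introduction}

Transfer learning uses data from a related source task to make up for a shortage of data on the target task. In high-dimensional regression, a common strategy is to fit a penalized estimator with the help of the source sample and then correct it on the target sample. Convergence rates for such two-step procedures are available for linear models \citep{bastani2021,li2022} and generalized linear models \citep{tian2023}.

Recently, \citet{fu2026} extended this theory to cumulative-link models \citep{mccullagh1980} in which the two domains need not share links, thresholds or class counts. Their main result, Theorem~3.4, bounds the $\ell_1$ and $\ell_2$ errors of a sample-split estimator in probability and in expectation. Their Theorems~3.5 and~3.8 add minimax lower bounds and excess-risk bounds. We know of no other proof of these results.

The most demanding part of their argument is restricted strong convexity, in the sense of \citet{negahban2012}. They bound the curvature below by a truncated quadratic and control it by symmetrization, contraction and the bounded-differences inequality. They then take a union bound over dyadic $\ell_1$ radii, a step known as peeling. The resulting error term is quadratic in the $\ell_1$ norm, and removing it takes a cone-type inequality and a smallness condition in each step of the algorithm. For Lipschitz losses there is a more direct route, in which the error term is linear in the $\ell_1$ norm and is dominated by the penalty; see \citet{vandegeer2008} and \citet[Theorem~9.34]{wainwright2019}. That route does not cover the theorem, since the probit loss, for example, is not Lipschitz.

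In this paper, we obtain a linear error term for all the links in question. A convex function with positive curvature near a point exceeds its tangent there by at least
\[
 c\,u\,(|\delta|-u)\qquad\text{for every increment $\delta$ and every }u\in[0,1].
\]
In a regression model $\delta$ is a linear form in the parameter increment $w$, and we are free to choose $u$ proportional to $\|w\|_2$. Only the sample mean of $|\delta|$ is then random. It is homogeneous in $w$, so one Chernoff bound on the unit $\ell_1$ ball controls it at every scale. The same bound also controls the gradient.

Several ingredients come from earlier work. One-sided lower bounds for empirical quadratic forms under moment or small-ball conditions were developed by \citet{koltchinskii2015} and \citet{vandegeer2014}, and by \citet{mendelson2018} for losses that are only locally strongly convex. Our Chernoff bound uses an easy case of the contraction principle \citep[Theorem~4.12]{ledoux1991} inside an exponential moment, as in \citet{golowich2018}; we prove the case that we need. Concavity of the ordinal log-likelihood goes back to \citet{pratt1981} and \citet{burridge1981}, and \citet{ekvall2023} proved strict concavity. From \citet{fu2026} we keep the overall two-step plan, the comparison points for the correction step, the three kinds of alternatives for the lower bounds, and a few calculations that are credited where they occur. None of their lemmas is assumed.

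Our contributions are the following.\\
\textbf{One Inequality for Both Steps}: Proposition~\ref{prop:key} replaces the separate gradient and curvature lemmas. Each step of the algorithm then needs only the optimality of the estimator and Young's inequality.\\
\textbf{Shorter Lower Bounds}: One testing lemma serves all three families of alternatives and all three losses. Pooling stability of the alternatives follows from Jensen's inequality, without an enlarged parameter space or profiled risks.\\
\textbf{Weaker Conditions}: The upper bounds hold without smallness conditions on the sparsity and the discrepancy. The lower bounds hold for covariates with independent coordinates, Gaussian or not.

Section~\ref{sec:formulation} recalls the model and the estimator. Section~\ref{sec:results} states the assumptions and results, and Section~\ref{sec:discussion} comments on the scope of the method. The Supplementary Material gives complete proofs; its Sections~\ref{app:pool} and~\ref{app:target} prove the main theorem.

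\section{Problem Formulation}\label{sec:formulation}

\subsection{Preliminaries}
We follow the notation of \citet{fu2026}. In particular, $[K]=\{1,\ldots,K\}$ and $a\wedge b=\min(a,b)$. We write $e_j$ for a coordinate vector, $\one$ for a vector of ones and $\ind_A$ for the indicator of an event. The Kullback--Leibler divergence and the total variation distance are $\KL$ and $\TV$. For $r=1,2$, put $\|W\|_{\psi_r}=\inf\{x>0:\E e^{|W/x|^r}\le2\}$. We use two standard facts \citep[Chapter~2]{vershynin2018}: a centered sub-Gaussian variable with variance proxy $\sigma^2$ has $\psi_2$ and $L^4$ norms at most a universal multiple of $\sigma$, and $\|WW'\|_{\psi_1}\le\|W\|_{\psi_2}\|W'\|_{\psi_2}$.

The positive constants $c,C$ may differ between occurrences. They depend only on the links and on the quantities declared fixed below, and never on $n_s,n_t,p,s_1,h,\varepsilon$.

\subsection{Heterogeneous Cumulative-Link Models}
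In the source domain ($d=s$) and the target domain ($d=t$), an observation consists of covariates $X^{(d)}\in\R^p$, $p\ge2$, and a response $Y^d\in[K_d]$, where $K_d\ge2$ is fixed. For a known distribution function $F_d$, let
\[
 \pi_{d,y}(x;\beta,\tau)=F_d(\tau_y-x^\top\beta)-F_d(\tau_{y-1}-x^\top\beta),\qquad \tau_0=-\infty,\quad\tau_{K_d}=\infty.
\]
The model is $\Pp(Y^d=y\mid X^{(d)}=x)=\pi_{d,y}(x;\beta_d^*,\tau^{d*})$, and the goal is to estimate $\psi^*=(\beta_t^*,\tau^{t*})$. Fix $B,T,g>0$ and define
\[
 \mathcal B(B)=\{\beta\in\R^p:\|\beta\|_2\le B\},\qquad
 \mathcal T_K(T,g)=\{\tau\in[-T,T]^{K-1}:\tau_{j+1}-\tau_j\ge g\text{ for all }j\}.
\]
Estimation takes place over $\Phi=\mathcal B(B)\times\mathcal T_{K_s}(T,g)\times\mathcal T_{K_t}(T,g)$ and $\Psi=\mathcal B(B)\times\mathcal T_{K_t}(T,g)$.

\subsection{Estimation Procedure}
The data are $n_s\ge1$ source and $n_t\ge2$ target observations, all independent, and $n=n_s+n_t$. The target sample is divided in advance into parts of sizes $n_{t,1}=\lfloor n_t/2\rfloor$ and $n_{t,2}=n_t-n_{t,1}$. Let $L_s,L_{t,1},L_{t,2}$ be the averages of the loss $l_d=-\log\pi_{d,y}(x;\beta,\tau)$ over the three samples, and let $R_d=\E l_d$. With $n_{\rm p}=n_s+n_{t,1}$, $\rho_s=n_s/n_{\rm p}$ and $\rho_t=n_{t,1}/n_{\rm p}$, put
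\[
 L_{\rm pool}(\phi)=\rho_sL_s(\beta,\tau^s)+\rho_tL_{t,1}(\beta,\tau^t),\qquad R_{\rm pool}=\E L_{\rm pool},\qquad\phi=(\beta,\tau^s,\tau^t).
\]
The sample-split algorithm of \citet{fu2026} has two steps.
\begin{enumerate}[label=\arabic*:,leftmargin=1.8em]
\item \textbf{Pooling step.} Let $\hat\phi=(\bp,\hat\tau^{s,\rm pool},\hat\tau^{t,\rm pool})$ minimize $L_{\rm pool}(\phi)+\lambda_{\rm pool}\|\beta\|_1$ over $\Phi$.
\item \textbf{Target correction step.} Let $\hat\psi=(\hat\beta_t,\hat\tau^t)$ minimize $L_{t,2}(\psi)+\lambda_t\|\beta-\bp\|_1$ over $\psi=(\beta,\tau^t)\in\Psi$.
\end{enumerate}

\section{Main Results}\label{sec:results}

\subsection{Assumptions and Parameter Space}
The conditions are those of \citet{fu2026}. Fix a margin $r_0\in(0,B\wedge T)$, and let $s_1\in[p]$ and $h\ge0$. The constants $M_\mu,\sigma_x,c_\Sigma,C_\Sigma,M,C_{\rm pool}$ are fixed, with $c_\Sigma>0$ and $C_{\rm pool}\ge1$. Conditions involving $d$ apply to both domains.
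\begin{description}[leftmargin=1cm]
\item[C1.] The mean $\mu_d$ and covariance $\Sigma_d$ of $X^{(d)}$ obey $\|\mu_d\|_2\le M_\mu$ and $c_\Sigma I_p\preceq\Sigma_d\preceq C_\Sigma I_p$. Moreover, $\E\exp\{v^\top(X^{(d)}-\mu_d)\}\le\exp(\sigma_x^2\|v\|_2^2/2)$ for all $v\in\R^p$.
\item[C2.] $\|\beta_s^*\|_0\le s_1$, $\|\beta_t^*-\beta_s^*\|_1\le h$ and $\|\beta_d^*\|_2\le B-r_0$.
\item[C3.] The set $\mathcal T_{K_d}(T-r_0,g+r_0)$ has nonempty interior and contains $\tau^{d*}$.
\item[C4.] $F_d$ has density $f_d=e^{-V_d}$, where $V_d\in C^2(\R)$ and $0<V_d''\le M$.
\item[C5.] The minimizer $\bar\phi=(\bar\beta,\bar\tau^s,\bar\tau^t)$ of $R_{\rm pool}$ over $\Phi$ is an interior point, and $\|\bar\beta-\beta_t^*\|_1\le C_{\rm pool}h$.
\end{description}
The minimizer in C5 is unique by \eqref{eq:strong} below. For given covariate distributions and links, $\Theta=\Theta(s_1,h)$ is the set of true parameters $\theta=(\beta_s^*,\tau^{s*},\beta_t^*,\tau^{t*})$ that satisfy C2, C3 and C5. We write $\psi(\theta)$ for the target component of $\theta$.

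\subsection{Convergence Rates for Estimation}
Let $\varepsilon\in(0,1/4)$ and $\Lambda=\log(p/\varepsilon)$. For sufficiently large fixed constants $A_\lambda$ and $C_n$, we require
\begin{equation}\label{eq:tuning}
 \lambda_{\rm pool}=A_\lambda\sqrt{\Lambda/n_{\rm p}},\qquad\lambda_t=A_\lambda\sqrt{\Lambda/n_{t,2}},\qquad\min(n_s,n_{t,1},n_{t,2})\ge C_n\Lambda.
\end{equation}
The rates are expressed through
\begin{align*}
 \mathcal R_2(x,y)&=\frac{s_1x}{n}+\Big(h\sqrt{\frac{x}{n_t}}\wedge h^2\Big)+\frac{(K_t-1)y}{n_t},\\
 \mathcal R_1(x,y)&=s_1\sqrt{\frac xn}+h+(K_t-1)\sqrt{\frac{y}{n_t}}.
\end{align*}

\begin{lemma}[Pooling Error]\label{lem:pool}
Assume C1--C5 and \eqref{eq:tuning}. With probability at least $1-\varepsilon$,
\begin{equation}\label{eq:pool}
 \|\bp-\bar\beta\|_2^2+\sum_{d=s,t}\rho_d\|\hat\tau^{d,\rm pool}-\bar\tau^d\|_2^2+\lambda_{\rm pool}\|\bp-\bar\beta\|_1\le C(s_1\lambda_{\rm pool}^2+h\lambda_{\rm pool}).
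\end{equation}
\end{lemma}
\begin{proof}The proof is in Supplement~\ref{app:pool}.\end{proof}

\begin{theorem}[Target Estimation Bounds]\label{thm:main}
Assume C1--C5 and \eqref{eq:tuning}. With probability at least $1-2\varepsilon$,
\begin{equation}\label{eq:highprob}
 \|\hat\psi-\psi^*\|_2^2\le C\mathcal R_2\big(\Lambda,\log(1/\varepsilon)\big),\qquad
 \|\hat\psi-\psi^*\|_1\le C\mathcal R_1\big(\Lambda,\log(1/\varepsilon)\big).
\end{equation}
If $\varepsilon=\{p(n_t+1)\}^{-4}$, then, with $\Lambda_0=\log\{p(n_t+1)\}$,
\begin{equation}\label{eq:expected}
 \E\|\hat\psi-\psi^*\|_2^2\le C\mathcal R_2(\Lambda_0,1),\qquad
 \E\|\hat\psi-\psi^*\|_1\le C\mathcal R_1(\Lambda_0,1).
\end{equation}
\end{theorem}
\begin{proof}The proof is in Supplement~\ref{app:target}.\end{proof}

For the lower bounds, fix $\alpha\in(0,1)$ and consider the regime
\begin{equation}\label{eq:regime}
 \max\Big\{s_1,\ h\sqrt{\frac{n_t}{\log p}}\Big\}\le\frac{p^\alpha}{128},\qquad
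 \max\Big\{\frac{s_1\log p}{n},\ h\sqrt{\frac{\log p}{n_t}}\wedge h^2\Big\}\le(B-r_0)^2.
\end{equation}

\begin{theorem}[Minimax Lower Bounds]\label{thm:lower}
Assume C1, C4 and \eqref{eq:regime}, and let the sets in C3 have nonempty interior. If each $X^{(d)}$ has independent coordinates, then every estimator $\tilde\psi$ satisfies
\[
 \sup_{\theta\in\Theta}\E_\theta\|\tilde\psi-\psi(\theta)\|_2\ge c\,\mathcal R_2(\log p,1)^{1/2},\qquad
 \sup_{\theta\in\Theta}\E_\theta\|\tilde\psi-\psi(\theta)\|_1\ge c\,\mathcal R_1(\log p,1).
\]
\end{theorem}
\begin{proof}The proof is in Supplement~\ref{app:lower}.\end{proof}

\begin{remark}[Comparison with the original statements]
Taking square roots in the $\ell_2$ bounds of Theorem~\ref{thm:main}, and using Jensen's inequality for the expectation, gives Theorem~3.4 of \citet{fu2026}. That theorem also assumes that $s_1\Lambda/n$ and $h\sqrt{\Lambda/n_t}$ are small. Since $\Psi$ is bounded, dropping these conditions adds information only for the $\ell_1$ error. Theorem~\ref{thm:lower} contains their Theorem~3.5, which treats $X^{(d)}\sim N(\mu_d,I_p)$ with a sufficiently small constant factor on each right-hand side of \eqref{eq:regime}. The expected upper bounds match the lower bounds when $\log n_t\le C\log p$.
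\end{remark}

\subsection{Minimax Optimality for Excess Risk}
Let $\mathcal E_t(\psi)=R_t(\psi)-R_t(\psi^*)$. Write $\pi_t(x;\theta)$ for the vector of target class probabilities and $\E_X$ for expectation over a fresh target covariate. The next result contains Theorem~3.8 of \citet{fu2026}.

\begin{theorem}[Excess Risk Bounds]\label{thm:risk}
The $\ell_2$ bounds of Theorem~\ref{thm:main} remain true with $\mathcal E_t(\hat\psi)$ in place of $\|\hat\psi-\psi^*\|_2^2$. In the setting of Theorem~\ref{thm:lower}, every data-dependent predictor $\hat q$ of the class probabilities satisfies
\[
 \sup_{\theta\in\Theta}\E_\theta\E_X\KL\{\pi_t(X;\theta),\hat q(X)\}\ge c\,\mathcal R_2(\log p,1).
\]
\end{theorem}
\begin{proof}The proof is in Supplements~\ref{app:lower} and~\ref{app:rest}.\end{proof}

\subsection{Full-Target Algorithm}
The full-target estimator $\hat\psi_F$ uses the whole target sample in both steps. Accordingly, $n_{t,1}$ and $n_{t,2}$ are both replaced by $n_t$, and $n_{\rm p}$ by $n$, in the losses, the weights, C5 and \eqref{eq:tuning}. We recover Proposition~3.10 of \citet{fu2026}, again without its smallness condition.

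\begin{proposition}[Full-Target Bounds]\label{prop:full}
Assume C1--C5 and \eqref{eq:tuning} with these replacements. With probability at least $1-2\varepsilon$,
\[
 \|\hat\psi_F-\psi^*\|_2^2+\mathcal E_t(\hat\psi_F)\le C\Big\{\frac{s_1\Lambda}{\sqrt{nn_t}}+h\sqrt{\frac{\Lambda}{n_t}}+\frac{(K_t-1)\log(1/\varepsilon)}{n_t}\Big\}.
\]
If $n_s/n_t$ is at most a fixed constant, then $\hat\psi_F$ satisfies all the upper bounds of Theorems~\ref{thm:main} and~\ref{thm:risk}.
\end{proposition}
\begin{proof}The proof is in Supplement~\ref{app:rest}.\end{proof}

\section{Discussion}\label{sec:discussion}
We have derived the upper bounds of \citet{fu2026} from a single inequality for the empirical loss. Two features of the problem make this possible. Convexity turns local curvature into a global lower bound by an absolute value. The bounded Euclidean diameter of the parameter space, which is part of the original setting, lets the penalty absorb the resulting error term.

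Our argument does not address unconstrained estimators, and it takes the stability condition C5 as given in the upper bounds. It also leaves open whether the full-target algorithm attains the optimal rate when $n_s/n_t\to\infty$.

\clearpage
\begin{center}
\Large\bfseries Supplementary Material
\end{center}
\appendix
\numberwithin{equation}{section}

\section{Proof of Lemma~\ref{lem:pool}}\label{app:pool}
In Sections~\ref{app:loss} and~\ref{app:empirical} we work in one domain under C1--C4 and omit the index $d$. Let $m=K-1$ and $\Xi=\mathcal B(B)\times\mathcal T_K(T,g)$. This convex set has Euclidean diameter at most $C$ and contains the true parameter $\xi^*=(\beta^*,\tau^*)$. Define a random linear map $D$ on vectors $w=(w_\beta,w_\tau)\in\R^{p+m}$ by
\[
 Dw=w_\tau-(X^\top w_\beta)\one\in\R^m.
\]
By C1, $\|X^\top w_\beta\|_{\psi_2}\le C\|w_\beta\|_2$ and $\E\|Dw\|_2^4\le C\|w\|_2^4$. The loss of the observation $(X,Y)$ is $l(\xi)=G_Y(D\xi)$, where
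\[
 G_y(z)=-\log\{F(z_y)-F(z_{y-1})\},\qquad z\in\mathcal Z=\{z\in\R^m:z_{j+1}-z_j\ge g\text{ for all }j\},
\]
with $z_0=-\infty$ and $z_K=\infty$.

\subsection{Properties of the Loss}\label{app:loss}

\begin{lemma}\label{lem:link}
On $\mathcal Z$ we have $0\preceq\nabla^2G_y\preceq CI_m$. For each $U>0$ there is $c_U>0$ such that
\begin{equation}\label{eq:tangent}
 G_y(z+\delta)-G_y(z)-\langle\nabla G_y(z),\delta\rangle\ge c_Uu\,(|\delta_{y\wedge m}|-u)
\end{equation}
whenever $y\in[K]$, $z,z+\delta\in\mathcal Z$, $\|z\|_\infty\le T+U$ and $u\in[0,1]$.
\end{lemma}
\begin{proof}
Write the subscripts $y-1$ and $y$ as $-$ and $+$. Let $I=(z_-,z_+)$, $\pi=\int_If$ and $r_\pm=f(z_\pm)/\pi$. Since $f'=-V'f$, the average $\nu=\pi^{-1}\int_IV'f$ equals $r_--r_+$. The Hessian of $G_y$ in $(z_-,z_+)$ has diagonal entries $r_\pm\{r_\pm\pm V'(z_\pm)\}$ and off-diagonal entry $-r_-r_+$. Therefore
\begin{equation}\label{eq:squares}
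 \delta^\top\nabla^2G_y(z)\delta=r_-r_+(\delta_+-\delta_-)^2+r_-\{\nu-V'(z_-)\}\delta_-^2+r_+\{V'(z_+)-\nu\}\delta_+^2.
\end{equation}
Here and below, terms that involve an infinite endpoint are zero. Indeed, $f$ and $V'f$ vanish at $\pm\infty$, because a log-concave density has exponential tails and $V'$ grows at most linearly.

As $V'$ is strictly increasing, each of the last two coefficients in \eqref{eq:squares} is positive when its endpoint is finite. We bound the coefficients from above as in \citet[Lemma~B.1]{fu2026}. The last two add up to
\[
 \pi^{-1}\big[(V'-\nu)f\big]_{z_-}^{z_+}=\pi^{-1}\int_I\{V''-(V'-\nu)^2\}f\le M.
\]
For bounded $I$, Jensen's inequality and concavity of $\log f$ give $\pi\ge g\sqrt{f(z_-)f(z_+)}$, so $r_-r_+\le g^{-2}$. This proves the first claim.

The function $G_y$ depends on one or two coordinates, including the one with index $y\wedge m$. Let $\varrho\ge|\delta_{y\wedge m}|$ be the Euclidean norm of these coordinates of $\delta$. The function
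\[
 \varphi(x)=G_y(z+x\delta)-G_y(z)-x\langle\nabla G_y(z),\delta\rangle,\qquad0\le x\le1,
\]
is convex with $\varphi(0)=\varphi'(0)=0$. In particular $\varphi(1)\ge0$, so we may assume $0<u<\varrho$. For $x\le u/\varrho$, the finite endpoints stay in $[-T-U-1,T+U+1]$ and at least $g$ apart. By \eqref{eq:squares} and compactness, $\varphi''(x)\ge2c_U\varrho^2$ for these $x$. Hence $\varphi(u/\varrho)\ge c_Uu^2$, and convexity gives $\varphi(1)\ge(\varrho/u)\varphi(u/\varrho)\ge c_Uu\varrho$.
\end{proof}

The Hessian bound makes $\nabla G_y$ Lipschitz on $\mathcal Z$, so $\|\nabla G_Y(D\xi)\|_2\le C(1+|X^\top\beta|)$ for $\xi=(\beta,\tau)\in\Xi$. Each coordinate of $\nabla l(\xi)=D^\top\nabla G_Y(D\xi)$ is thus dominated by a product of two sub-Gaussian variables, and
\begin{equation}\label{eq:score}
 \max_j\|\partial_jl(\xi)\|_{\psi_1}\le C,\qquad\xi\in\Xi.
\end{equation}
These bounds allow differentiation of $R=\E l$ under the expectation, and $\nabla^2R\preceq C\,\E D^\top D\preceq CI_{p+m}$. Also $\nabla R(\xi^*)=-\E\sum_y\nabla\pi_y(X;\xi^*)=0$. Writing $P_\xi$ for the law of $(X,Y)$ under $\xi$, we conclude that, on $\Xi$,
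\begin{equation}\label{eq:smooth}
 \|\nabla R(\xi)\|_2\le C\|\xi-\xi^*\|_2,\qquad\KL(P_{\xi^*},P_\xi)=R(\xi)-R(\xi^*)\le C\|\xi-\xi^*\|_2^2.
\end{equation}

\begin{lemma}\label{lem:moment}
There are constants $U,c>0$ such that, for all $\beta,\beta'\in\mathcal B(B)$ and $w\in\R^{p+m}$, the event $A=\{|X^\top\beta|+|X^\top\beta'|\le U\}$ satisfies $\E[\ind_A\|Dw\|_1]\ge c\|w\|_2$.
\end{lemma}
\begin{proof}
Let $\|w\|_2=1$ and $W=\|Dw\|_2\le\|Dw\|_1$. As in \citet[Lemma~B.3]{fu2026},
\[
 \E W^2=m\,w_\beta^\top\Sigma w_\beta+\|\E Dw\|_2^2\ge c,
\]
because $1\le\|w_\beta\|_2+\|w_\tau\|_2\le(1+\sqrt mM_\mu)\|w_\beta\|_2+\|\E Dw\|_2$. H\"older's inequality gives $\E W\ge(\E W^2)^{3/2}/(\E W^4)^{1/2}\ge c$. Finally, $\E[W\ind_{A^c}]\le U^{-1}\E[W(|X^\top\beta|+|X^\top\beta'|)]\le C/U$, so it suffices to take $U$ large.
\end{proof}

We now combine the two lemmas. Fix a center $\xi_0=(\beta_0,\tau_0)\in\Xi$, let $A$ be the event of Lemma~\ref{lem:moment} for $\beta_0$ and $\beta^*$, and set
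\[
 Z=\ind_A\,(-X,e_{Y\wedge m})\in\R^{p+m},\qquad\text{so that}\qquad\langle Z,w\rangle=\ind_A(Dw)_{Y\wedge m}.
\]
The coordinates of $Z$ have $\psi_1$ norm at most $C$. On $A$, both $D\xi_0$ and $D\xi^*$ lie in the compact set $\{z\in\mathcal Z:\|z\|_\infty\le T+U\}$. In particular, $\Pp(Y=j\mid X)=e^{-G_j(D\xi^*)}\ge c$ on $A$ for every $j$, and so $\E|\langle Z,w\rangle|\ge c\,\E[\ind_A\|Dw\|_1]\ge c\|w\|_2$. Hence, for a small constant $c_1>0$ and all $w\in\Xi-\xi_0$,
\begin{equation}\label{eq:level}
 u:=c_1\|w\|_2\le1,\qquad\E|\langle Z,w\rangle|\ge3u.
\end{equation}
By \eqref{eq:tangent} on $A$, and by convexity on $A^c$,
\begin{equation}\label{eq:minorant}
 l(\xi_0+w)-l(\xi_0)\ge\langle\nabla l(\xi_0),w\rangle+c_Uu\,(|\langle Z,w\rangle|-u).
\end{equation}
Taking expectations shows that $R$ is strongly convex on $\Xi$:
\begin{equation}\label{eq:strong}
 R(\xi_0+w)-R(\xi_0)\ge\langle\nabla R(\xi_0),w\rangle+c\|w\|_2^2.
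\end{equation}

\subsection{A Lower Bound for the Empirical Loss}\label{app:empirical}
Next we average \eqref{eq:minorant} over a sample. Write $P_N$ for the mean over $N$ independent copies. The following lemma is the only deviation bound in the paper.

\begin{lemma}\label{lem:deviation}
Let $Z$ be a random vector in $\R^q$ whose coordinates have $\psi_1$ norm at most $M_Z$. Let $\chi(x)=x$ or $\chi(x)=|x|$, and let $0<\ell\le N$. With probability at least $1-2qe^{-\ell}$,
\[
 P_N\chi(\langle Z,w\rangle)\ge\E\chi(\langle Z,w\rangle)-4M_Z\sqrt{\ell/N}\,\|w\|_1\qquad\text{for all }w\in\R^q.
\]
\end{lemma}
\begin{proof}
By homogeneity, take $M_Z=1$ and restrict $w$ to the unit $\ell_1$ ball. Put $\lambda=\sqrt{\ell/N}\le1$ and $W=N\sup_w(\E-P_N)\chi(\langle Z,w\rangle)$. Let $Z_i$ be the sample, $Z_i'$ an independent copy of it, and $\sigma_i$ independent uniform signs. By Jensen's inequality and symmetry, and then by Cauchy--Schwarz,
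\[
 \E e^{\lambda W/2}\le\E\sup_we^{\frac\lambda2\sum_i\sigma_i\{\chi(\langle Z_i',w\rangle)-\chi(\langle Z_i,w\rangle)\}}\le\E\sup_we^{\lambda\sum_i\sigma_i\chi(\langle Z_i,w\rangle)}.
\]
For any functions $H>0$ and $x$ of $w$,
\[
 \sup He^{|x|}+\sup He^{-|x|}\le\sup He^{x}+\sup He^{-x}.
\]
Indeed, the first term on the left equals the larger term on the right, and the second is at most the smaller one. Applying this to one sign $\sigma_i$ at a time, with everything else fixed, removes the absolute values. For either choice of $\chi$ we get
\[
 \E e^{\lambda W/2}\le\E e^{\lambda\|\sum_i\sigma_iZ_i\|_\infty}\le2q\max_j\{\E\cosh(\lambda\langle Z,e_j\rangle)\}^N\le2q(1+\lambda^2)^N\le2qe^\ell,
\]
where we used $\cosh(\lambda x)\le1+\lambda^2(e^{|x|}-1)$. Markov's inequality gives $\Pp(W>4N\lambda)\le2qe^{-\ell}$.
\end{proof}

\begin{proposition}\label{prop:key}
There are constants $\kappa,A_0,C_n,C>0$ with the following property. Let $N\ge C_n\Lambda$ and $L=P_Nl$, fix $\xi_0\in\Xi$, and put $Q=\|\nabla_\tau(L-R)(\xi_0)\|_2$. Then $\E Q^2\le C/N$. With probability at least $1-\varepsilon/2$, we have $Q^2\le C\log(1/\varepsilon)/N$ and, for all $w\in\Xi-\xi_0$,
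\begin{equation}\label{eq:key}
 L(\xi_0+w)-L(\xi_0)\ge\langle\nabla R(\xi_0),w\rangle+\kappa\|w\|_2^2-A_0\sqrt{\Lambda/N}\,\|w_\beta\|_1-CQ^2.
\end{equation}
\end{proposition}
\begin{proof}
The quantity $\E Q^2$ is a sum of $m$ variances of sample means, each at most $C/N$ by \eqref{eq:score}. Put $\lambda=\sqrt{\Lambda/N}$. We apply Lemma~\ref{lem:deviation} three times, each with failure probability $\varepsilon/6$; the requirement $\ell\le N$ holds for large $C_n$. For $\nabla_\tau l(\xi_0)$ and $\nabla_\beta l(\xi_0)$, with $\chi(x)=x$, it gives the bound on $Q^2$ and $\|\nabla_\beta(L-R)(\xi_0)\|_\infty\le C\lambda$. For the vector $Z$ in \eqref{eq:level}, with $\chi(x)=|x|$, it gives
\[
 P_N|\langle Z,w\rangle|\ge3u-C\lambda(\|w_\beta\|_1+\sqrt m\,\|w\|_2)\ge2u-C\lambda\|w_\beta\|_1,
\]
since $\lambda\le C_n^{-1/2}$ is small. Now average \eqref{eq:minorant} over the sample and use $u\le1$:
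\[
 L(\xi_0+w)-L(\xi_0)\ge\langle\nabla R(\xi_0),w\rangle+c_Uc_1^2\|w\|_2^2-C\lambda\|w_\beta\|_1-Q\|w\|_2.
\]
Young's inequality for the last term gives \eqref{eq:key} with $\kappa=c_Uc_1^2/2$.
\end{proof}

\subsection{Error Bound for the Pooled Estimator}
From now on $A_\lambda\ge4A_0$, and we abbreviate $a=\lambda_{\rm pool}$ and $b=\lambda_t$. Note that $a\le b$, because $n_{\rm p}\ge n_{t,2}$.

\begin{proof}[Proof of Lemma~\ref{lem:pool}]
Let $v=\bp-\bar\beta$ and $e^2=\|v\|_2^2+\sum_d\rho_d\|\hat\tau^{d,\rm pool}-\bar\tau^d\|_2^2$. Apply Proposition~\ref{prop:key} to $L_s$ and $L_{t,1}$ at the centers $(\bar\beta,\bar\tau^d)$, and add the two inequalities with weights $\rho_d$. The gradient terms add up to $\langle\nabla R_{\rm pool}(\bar\phi),\hat\phi-\bar\phi\rangle$, which is nonnegative because $\bar\phi$ is a minimizer over the convex set $\Phi$. The sample sizes are $\rho_dn_{\rm p}$, so each weighted $\ell_1$ term is at most $a\|v\|_1/4$ and each weighted $Q^2$ term is at most $Ca^2$. Thus, with probability at least $1-\varepsilon$,
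\[
 \kappa e^2-\tfrac a2\|v\|_1-Ca^2\le L_{\rm pool}(\hat\phi)-L_{\rm pool}(\bar\phi)\le a(\|\bar\beta\|_1-\|\bar\beta+v\|_1),
\]
where the last step is the optimality of $\hat\phi$. For $S=\supp(\beta_s^*)$, C2 and C5 give $\|\bar\beta_{S^c}\|_1\le\|\bar\beta-\beta_s^*\|_1\le Ch$. Hence
\[
 \|\bar\beta\|_1-\|\bar\beta+v\|_1\le2\|v_S\|_1+2\|\bar\beta_{S^c}\|_1-\|v\|_1\le2\sqrt{s_1}\,e+Ch-\|v\|_1.
\]
It follows that $\kappa e^2+\frac a2\|v\|_1\le2a\sqrt{s_1}\,e+Cah+Ca^2$. Young's inequality and $s_1\ge1$ give \eqref{eq:pool}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:target}

\subsection{An Oracle Inequality for the Correction Step}
Define
\[
 \Gamma(\beta)=\|\beta-\beta_t^*\|_2^2+b\|\beta-\bp\|_1.
\]
Let $\beta_c\in\mathcal B(B)$, and suppose that \eqref{eq:key} holds for $L_{t,2}$ at the center $\psi_c=(\beta_c,\tau^{t*})$. Put $w=\hat\psi-\psi_c$. By \eqref{eq:key}, \eqref{eq:smooth} and the optimality of $\hat\psi$,
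\[
 \kappa\|w\|_2^2-C\|\beta_c-\beta_t^*\|_2\|w\|_2-\tfrac b2\|w_\beta\|_1-CQ^2\le b\|\beta_c-\bp\|_1-b\|\hat\beta_t-\bp\|_1.
\]
Insert $\|w_\beta\|_1\le\|\hat\beta_t-\bp\|_1+\|\beta_c-\bp\|_1$ and apply Young's inequality to the product. Since $\|\hat\psi-\psi^*\|_2\le\|w\|_2+\|\beta_c-\beta_t^*\|_2$, we obtain
\begin{equation}\label{eq:oracle}
 \|\hat\psi-\psi^*\|_2^2+b\|\hat\beta_t-\bp\|_1\le C\{\Gamma(\beta_c)+Q^2\}.
\end{equation}

\subsection{High-Probability and Expected Error Bounds}\label{app:rates}
Let $\beta_c$ be the unique minimizer of $\Gamma$ over $\mathcal B(B)$. It depends only on the pooling data, so Proposition~\ref{prop:key} applies to $L_{t,2}$ conditionally on these data. Thus $\E Q^2\le C/n_t$, and there is an event $E$ of probability at least $1-2\varepsilon$ on which \eqref{eq:pool}, \eqref{eq:oracle} and $Q^2\le C\log(1/\varepsilon)/n_t$ all hold. We work on $E$.

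To bound $\Gamma(\beta_c)$ we use the two comparison points of \citet{fu2026}, namely $\bp$ and $\beta_t^*+v$, where $v=\bp-\bar\beta$. By C5,
\[
 \Gamma(\bp)\le2\|v\|_2^2+Ch^2,\qquad\Gamma(\beta_t^*+v)\le\|v\|_2^2+Chb.
\]
If $\|v\|_2\le r_0$, both points lie in $\mathcal B(B)$. Otherwise $\Gamma(\bp)\le4B^2\le(2B/r_0)^2\|v\|_2^2$. In either case $\Gamma(\beta_c)\le C\{\|v\|_2^2+(hb\wedge h^2)\}$. By \eqref{eq:pool} and $ah\le a^2+(hb\wedge h^2)$,
\begin{equation}\label{eq:gamma}
 \Gamma(\beta_c)\le C\{s_1a^2+(hb\wedge h^2)\}.
\end{equation}

Substituting \eqref{eq:gamma} into \eqref{eq:oracle} gives
\begin{equation}\label{eq:l2}
 \|\hat\psi-\psi^*\|_2^2+b\|\hat\beta_t-\bp\|_1\le C\{s_1a^2+(hb\wedge h^2)+Q^2\}.
\end{equation}
Since $a\le b$ and $Q\le Cb$, division by $b$ shows that $\|\hat\beta_t-\bp\|_1\le C(s_1a+h+Q)$. The same bound holds for $\|\bp-\beta_t^*\|_1$, by \eqref{eq:pool} and C5. It also holds for $\|\hat\tau^t-\tau^{t*}\|_1\le\sqrt{K_t-1}\,\|\hat\psi-\psi^*\|_2$, by \eqref{eq:l2}. Therefore
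\begin{equation}\label{eq:l1}
 \|\hat\psi-\psi^*\|_1\le C(s_1a+h+Q).
\end{equation}
As $n_{\rm p}\ge n/3$ and $n_{t,2}\ge n_t/2$, inserting the bound on $Q$ into \eqref{eq:l2} and \eqref{eq:l1} proves \eqref{eq:highprob}.

For \eqref{eq:expected}, integrate \eqref{eq:l2} and \eqref{eq:l1} over $E$, using $(\E Q)^2\le\E Q^2\le C/n_t$ and $\Lambda\le5\Lambda_0$. Both $\|\hat\psi-\psi^*\|_2^2$ and $\|\hat\psi-\psi^*\|_1$ are always at most $C\sqrt p$, so $E^c$ contributes at most $C\sqrt p\,\varepsilon\le C/n_t$. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Proof of the Lower Bounds in Theorems~\ref{thm:lower} and~\ref{thm:risk}}\label{app:lower}

\subsection{Reduction to Testing}
We use Pinsker's inequality $\KL\ge2\TV^2$ \citep[Lemma~2.5]{tsybakov2009} and Fano's inequality \citep[Lemma~3]{yu1997}. The latter states that any rule for choosing among $J\ge2$ distributions, with pairwise KL divergences at most $x$, errs under one of them with probability at least $1-(x+\log2)/\log J$. Let $\Pp_\theta$ be the law of all the data.

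\begin{lemma}\label{lem:testing}
Suppose that $J\ge4$ points of $\Theta$ satisfy, for every distinct pair $\theta,\theta'$,
\[
 \KL(\Pp_\theta,\Pp_{\theta'})\le\tfrac14\log J,\qquad\|\psi(\theta)-\psi(\theta')\|_r\ge\Delta_r,\quad r=1,2.
\]
Then the minimax $\ell_1$ error, $\ell_2$ error and excess risk are at least $c\Delta_1$, $c\Delta_2$ and $c\Delta_2^2$, respectively.
\end{lemma}
\begin{proof}
Given an estimator, choose the candidate nearest to it. By Fano's inequality, this choice is wrong with probability at least $1/4$ under some candidate, and the estimation error is then at least half the separation. This proves the first two claims.

For the third, we use the notation of Section~\ref{app:pool} in the target domain and compare cumulative probabilities, as in \citet[Proposition~D.1]{fu2026}. Let $\psi,\psi'\in\Psi$, and let $A$ be the event of Lemma~\ref{lem:moment} for their coefficient blocks. Since $f\ge c$ on $[-T-U,T+U]$,
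\[
 \TV(P_\psi,P_{\psi'})\ge\frac1m\sum_{j=1}^m\E\big|F((D\psi)_j)-F((D\psi')_j)\big|\ge c\,\E[\ind_A\|D(\psi-\psi')\|_1]\ge c\|\psi-\psi'\|_2.
\]
A predictor $\hat q$ and the law of $X$ define a joint law $\hat P$, and the excess risk of $\hat q$ is $\KL(P_\psi,\hat P)\ge2\TV(P_\psi,\hat P)^2$. Now repeat the first argument in the metric $\TV$.
\end{proof}

\subsection{Parameter Constructions}
Let $k$ be an integer with $1\le k\le p^\alpha/128$, and put $q=\lfloor p/k\rfloor\ge64p^{1-\alpha}$. At most $2^kq^{k/2}$ words in $[q]^k$ differ from a given word in at most $k/2$ letters. The greedy Gilbert--Varshamov selection therefore yields at least $(q/4)^{k/2}$ words, any two of which differ in more than $k/2$ letters. Replace each letter by the corresponding coordinate vector of $\R^q$ and pad with zeros. We get a set $\Omega_k\subseteq\{0,1\}^p$ of vectors with exactly $k$ ones, such that
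\[
 |\Omega_k|\ge4p^{(1-\alpha)k/2},\qquad k\le\|\omega-\omega'\|_1\le2k\quad\text{for }\omega\ne\omega'.
\]

Fix interior points $\tau^{d,0}$ of the sets in C3. Let $b_0=\sqrt{\log p/n_t}$, and let $\eta\in(0,1)$ be a small constant. We use three families, in which $\tau^{d*}=\tau^{d,0}$ unless stated otherwise.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item $\beta_s^*=\beta_t^*=\gamma\omega$ for $\omega\in\Omega_k$, with $k=s_1$ and $\gamma=\eta\sqrt{\log p/n}$.
\item $\beta_s^*=0$ and $\beta_t^*=\gamma\omega$ for $\omega\in\Omega_k$, with $k=\max\{1,\lfloor h/b_0\rfloor\}$ and $\gamma=\eta(h\wedge b_0)$. This family is needed only when $h>0$.
\item $\beta_s^*=\beta_t^*=0$ and $\tau^{t*}=\tau^{t,0}+j\eta n_t^{-1/2}\one$ for $j\in[4]$.
\end{enumerate}
In (ii) we have $\eta h/2\le k\gamma\le\eta h$, and hence $\eta^2(hb_0\wedge h^2)/2\le k\gamma^2\le\eta^2(hb_0\wedge h^2)$. By \eqref{eq:regime}, both values of $k$ are admissible and $\|\gamma\omega\|_2\le\eta(B-r_0)$. All candidates therefore satisfy C2 and C3 for small $\eta$.

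\subsection{Verification of C5}
Fix a candidate and a domain $d$, and let $d'$ be the other domain. The point $(\beta_{d'}^*,\tau^{s*},\tau^{t*})\in\Phi$ minimizes the term $R_{d'}$ of the pooled risk. Comparing it with $\bar\phi$ shows that $R_d(\bar\beta,\bar\tau^d)\le R_d(\beta_{d'}^*,\tau^{d*})$. By \eqref{eq:strong} at the true parameter and \eqref{eq:smooth},
\begin{equation}\label{eq:bias}
 \|\bar\beta-\beta_d^*\|_2+\|\bar\tau^d-\tau^{d*}\|_2\le C\|\beta_s^*-\beta_t^*\|_2,\qquad d=s,t.
\end{equation}
The right-hand side vanishes in (i) and (iii), which proves C5 for these families.

In (ii), let $S=\supp(\omega)$. Define $\tilde\phi=(\tilde\beta,\tilde\tau^s,\tilde\tau^t)$ by
\[
 \tilde\beta_S=\bar\beta_S,\qquad\tilde\beta_{S^c}=0,\qquad\tilde\tau^d=\bar\tau^d-\{\mu_d^\top(\bar\beta-\tilde\beta)\}\one.
\]
By \eqref{eq:bias}, both $\bar\phi$ and $\tilde\phi$ lie within Euclidean distance $C\eta$ of $(0,\tau^{s,0},\tau^{t,0})$. They are interior to $\Phi$ once $C\eta<r_0/2$. In each domain, $X_{S^c}$ is independent of $(X_S,Y)$, so
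\[
 \E[D(\bar\beta,\bar\tau^d)\mid X_S,Y]=D(\tilde\beta,\tilde\tau^d).
\]
Jensen's inequality for the convex function $G_Y$ gives $R_{\rm pool}(\tilde\phi)\le R_{\rm pool}(\bar\phi)$. The minimizer is unique, so $\bar\beta=\tilde\beta$ is supported on $S$. Using \eqref{eq:bias} again, we obtain, for small $\eta$,
\[
 \|\bar\beta-\beta_t^*\|_1\le\sqrt k\,\|\bar\beta-\beta_t^*\|_2\le Ck\gamma\le C\eta h\le C_{\rm pool}h.
\]
Thus all three families lie in $\Theta$.

\subsection{Completion of the Proof}
By \eqref{eq:smooth} and independence, the divergences $\KL(\Pp_\theta,\Pp_{\theta'})$ are at most $Cnk\gamma^2$ in (i) and $Cn_tk\gamma^2$ in (ii). For small $\eta$, both quantities are at most $C\eta^2k\log p\le\frac14\log|\Omega_k|$. Lemma~\ref{lem:testing} applies with $\Delta_1=k\gamma$ and $\Delta_2^2=k\gamma^2$. Up to constants, these are the first terms of $\mathcal R_1(\log p,1)$ and $\mathcal R_2(\log p,1)$ in (i), and the second terms in (ii).

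In (iii) the divergences are at most $C\eta^2\le\frac14\log4$. The lemma applies with $\Delta_1=\eta(K_t-1)/\sqrt{n_t}$ and $\Delta_2^2=\eta^2(K_t-1)/n_t$, which gives the third terms. The largest of three terms is at least one third of their sum. This proves Theorem~\ref{thm:lower} and the lower bound in Theorem~\ref{thm:risk}.\qed

\section{Proofs of the Remaining Upper Bounds}\label{app:rest}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:risk}]
By \eqref{eq:smooth}, $\mathcal E_t(\psi)\le C\|\psi-\psi^*\|_2^2$ on $\Psi$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:full}]
The proof of Lemma~\ref{lem:pool} applies unchanged, with $a=A_\lambda\sqrt{\Lambda/n}\le b=A_\lambda\sqrt{\Lambda/n_t}$. In the correction step take the deterministic center $\beta_c=\beta_t^*$, so that Proposition~\ref{prop:key} applies without conditioning. By a union bound, \eqref{eq:pool}, \eqref{eq:oracle} for $\hat\psi_F$ and the bound on $Q$ hold together with probability at least $1-2\varepsilon$. On this event,
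\[
 \Gamma(\beta_t^*)=b\|\beta_t^*-\bp\|_1\le C(s_1ab+hb).
\]
Together with \eqref{eq:oracle} and \eqref{eq:smooth}, this proves the first claim. If $n_s/n_t$ is bounded, then $b\le Ca$. Since $hb\le b^2+(hb\wedge h^2)$, inequality \eqref{eq:gamma} holds for this center, and the rest of Section~\ref{app:rates} applies as written.
\end{proof}

\end{document}
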